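\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Multiagent Target Enclosing without Neighbor Information: Safety Guarantees and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much constant-speed, turn-limited pursuers must know about one another to enclose a stationary target safely. We show that they need not observe one another at all, provided that each knows its own state exactly and that they share a clock and a reference direction. Suppose that $n$ labeled pursuers with minimum turning radius $\rho$ start in a known disc, at least a known distance $d\le\rho$ apart, and that the orbit has radius at least $\rho$. If the initial headings lie in a known arc, which may be any closed arc shorter than the full circle, a law with no inter-agent sensing or communication brings all pursuers to the orbit with clearance of order $d^3/(n\rho^2)$. Conversely, we prove by Fourier analysis that no such law guarantees more than order $d^3/\rho^2$, even for two pursuers. A single binary conflict alarm that covers the team raises the clearance, for fixed $n$, to order $d^2/\rho$, which is optimal even with full information. Thus, for a fixed team size and heading arc, neighbor information is worth a factor of order exactly $\rho/d$. For unrestricted headings, we obtain clearance of order $d^4/(n^2\rho^3)$ without sensing, and the optimal exponent, which lies between three and four, remains open.
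\end{abstract}

\section{Introduction}
Teams of autonomous vehicles are often required to keep watch over a point of interest. Fixed-wing aircraft and similar vehicles cannot stop, so they do this by circling it. The vehicles are called pursuers, the point is called the target, and steering the pursuers onto a common orbit is called target enclosing. Because the pursuers share the orbit and the space around it, an enclosing law must also keep them apart.

Early cooperative designs used cyclic pursuit \cite{marshall,kim}, and later ones added collision avoidance \cite{lan,franchi}. A recurring aim has been to reduce the information that a pursuer needs. For a single pursuer, range measurements of the target can be enough \cite{cao}. Ranjan, Sinha, and Cao \cite{ranjan}, whose work is our starting point, carry this aim over to safety. For pursuers that revolve in one sense and start on one side of the orbit, they argue that each needs to respond to only one \emph{nearest colliding pursuer}. They do not quantify the resulting clearance in terms of the initial spacing and the acceleration limit.

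The wider literature offers safety guarantees for turn-limited vehicles through reserved discs \cite{pallottino}, an initial all-turn-left maneuver \cite{lalish}, reachability analysis \cite{chen}, and barrier functions \cite{squires}. Recent schemes work with limited communication range \cite{r3r}, or with limited sensing and no communication \cite{studt}. In all of these, a vehicle receives information about other vehicles. Route networks \cite{devasia,yoo} shift the burden to preplanned structure, but they address traffic that is scheduled or already on prescribed routes. We are not aware of a result on the clearance that vehicles can guarantee with no such information when they start at unknown positions much closer than a turning radius.

This work is motivated by the question that the reduction to one neighbor leaves open: is the last neighbor needed, and what is it worth? We call a law \emph{blind} if no pursuer uses any information about the others. With $d$, $\rho$, and $n$ as above, and under the standing assumptions of Section~II, the contributions are as follows.
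\begin{enumerate}
\item We construct blind enclosing laws (Theorem~\ref{thm:blind}). Their clearance is of order $d^3/(n\rho^2)$ if the initial headings lie in a proper arc, and of order $d^4/(n^2\rho^3)$ for arbitrary headings. Each pursuer rounds its own motion to a lattice, after which a congruence rules out collisions.
\item We prove that no blind law guarantees more than order $d^3/\rho^2$ (Theorem~\ref{thm:converse}). This is sharp for each fixed $n$ and each proper arc of positive length. The same limit holds for sensors of range at most $d^{3/2}/\rho^{1/2}$.
\item We show that one alarm bit, determined by one neighbor selected from the whole team, attains the full-information order $d^2/\rho$ for fixed $n$ and arbitrary headings (Theorem~\ref{thm:bit}).
\item We show that, for arbitrary headings and small $d$, a blind law can dispense with neither the clock nor the reference direction (Theorem~\ref{thm:needed}).
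\end{enumerate}

\section{Problem Formulation}
\subsection{Kinematics of the Agents}
Place the target at the origin. Let $e(\chi)=(\cos\chi,\sin\chi)$, and let $x^\perp$ denote the vector $x$ rotated counterclockwise by $\pi/2$. The pursuers $P_1,\dots,P_n$, $n\ge2$, have a common speed $v$ and lateral accelerations bounded by $a^{\max}$, so that $\rho=v^2/a^{\max}$. We measure length in units of $\rho$ and time in units of $\rho/v$. The position $z_i$ and heading $\chi_i$ of $P_i$ then obey
\begin{equation}\label{eq:dyn}
\dot z_i=e(\chi_i),\qquad \dot\chi_i=a_i,\qquad |a_i|\le1 .
\end{equation}
Headings are treated as continuous real functions of time. We write $r_{ij}=|z_i-z_j|$. The desired orbit is the circle $|z|=r_d$, where $r_d\ge1$. Since $|\ddot z_i|\le1$, a pursuer deviates from straight flight by at most $t^2/2$ in time $t$.

\subsection{Information Available to the Pursuers}
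Fix $0<d\le1\le D$ and $\chi_0\in(0,\pi]$. A \emph{launch} is a subset of the pursuers together with initial states satisfying
\begin{equation}\label{eq:launch}
|z_i(0)|\le D,\qquad r_{ij}(0)\ge d\quad(i\ne j),\qquad |\chi_i(0)|\le\chi_0 .
\end{equation}
The case $\chi_0=\pi$ allows arbitrary headings. A \emph{law} is a deterministic rule that assigns measurable inputs with $|a_i|\le1$ to every launch. It may depend on $n,d,D,\chi_0$, and $r_d$.

The \emph{solo trajectory} of $P_i$ from a given state is the one it flies when launched alone. A law is \emph{blind} if every pursuer always flies its solo trajectory. The input $a_i$ is then a function only of the label $i$, the time, and the initial state of $P_i$. That state follows from the target range $r_{iT}$, line-of-sight angle $\theta_{iT}$, and bearing $\sigma_i$ used in \cite{ranjan}, since $z_i=-r_{iT}e(\theta_{iT})$ and $\chi_i=\theta_{iT}+\sigma_i$.

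A law has \emph{range} $r_s\in[0,\infty]$ if all pursuers fly their solo trajectories until two of them first come within distance $r_s$. Blind laws have range $0$, and every law has range $\infty$.

\begin{remark}
The analysis in \cite{ranjan} takes $\sigma_i\in(0,\pi)$. If such a team starts in a known compact convex set that does not contain the target, its line-of-sight angles span less than $\pi$, and its headings span less than $2\pi$. After a rotation of the axes, \eqref{eq:launch} then holds with $\chi_0<\pi$.
\end{remark}

\subsection{Control Objectives}
A law \emph{encloses} the target if, for every launch, each launched pursuer flies clockwise along the orbit from some finite time on. Its \emph{margin} is the infimum of $r_{ij}(t)$ over all launches, all pairs $i\ne j$, and all $t\ge0$. We seek the largest margin that an enclosing law can have with a given kind of information.

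\section{Target Enclosing Guidance Law without Neighbor Information}
We first identify a quantity that certifies the safety of a pair. We then show that the mission can be completed blindly once all pairs are certified, and finally that the certificates themselves can be obtained blindly.

\subsection{Analysis of Pairwise Motion}
With $\bar\chi=(\chi_i+\chi_j)/2$, define
\[
m_{ij}=\langle z_i-z_j,e(\bar\chi)\rangle,\qquad w_{ij}=\langle z_i-z_j,e(\bar\chi)^\perp\rangle .
\]
Then $r_{ij}\ge|m_{ij}|$, and $|m_{ij}|$ is unchanged if a heading is shifted by $2\pi$. Define also the along-track and cross-track offsets
\[
p_i=\langle z_i,e(\chi_i)\rangle-t,\qquad q_i=\langle z_i,e(\chi_i)^\perp\rangle ,
\]
which are constant in straight flight.

\begin{lemma}\label{lem:m}
Along \eqref{eq:dyn},
\begin{equation}\label{eq:mdot}
\dot m_{ij}=\tfrac12(a_i+a_j)\,w_{ij}.
\end{equation}
If $|\chi_i|,|\chi_j|<\pi$, and $u_i=\tan(\chi_i/2)$, $A_i=(1+u_i^2)p_i$, $B_i=q_i+u_ip_i$, then
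\begin{equation}\label{eq:heis}
m_{ij}=\cos\tfrac{\chi_i}2\cos\tfrac{\chi_j}2\,\big[A_i-A_j-(u_i-u_j)(B_i+B_j)\big].
\end{equation}
For arbitrary headings, if $\omega_i$ is a positive multiple of $e(\chi_i/2)$ and $\eta_i=p_i\omega_i+q_i\omega_i^\perp$, then
\begin{equation}\label{eq:symp}
|\omega_i||\omega_j|\,m_{ij}=\langle\eta_i,\omega_j\rangle-\langle\eta_j,\omega_i\rangle .
\end{equation}
\end{lemma}
\begin{proof}
The relative velocity $e(\chi_i)-e(\chi_j)$ is orthogonal to $e(\bar\chi)$, which gives \eqref{eq:mdot}. Put $\alpha=(\chi_i-\chi_j)/2$. From $z_i=(p_i+t)e(\chi_i)+q_ie(\chi_i)^\perp$ we obtain
\[
m_{ij}=(p_i-p_j)\cos\alpha-(q_i+q_j)\sin\alpha .
\]
Dividing by $\cos(\chi_i/2)\cos(\chi_j/2)$ gives $(p_i-p_j)(1+u_iu_j)-(q_i+q_j)(u_i-u_j)$, which is the expansion of the bracket in \eqref{eq:heis}. The two inner products in \eqref{eq:symp} equal $|\omega_i||\omega_j|$ times $p_i\cos\alpha-q_i\sin\alpha$ and $p_j\cos\alpha+q_j\sin\alpha$, respectively.
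\end{proof}

\begin{remark}
Unit-speed straight paths are the light rays of a three-dimensional space-time. That their intersection is governed by a skew form such as \eqref{eq:symp} is classical, and belongs with Lie's line--sphere correspondence and the Heisenberg group; see \cite{zahl} for that correspondence. The passage from non-incidence of integer objects to Euclidean separation is also known; see, e.g., \cite{hunter}. Our contribution here is to fit the lattice to what a pursuer can reach before any collision is possible.
\end{remark}

\subsection{Design of the Maneuvers}
\begin{lemma}[Completion]\label{lem:finish}
Fix $t_1,\mu\in(0,1]$. There is a rule for $t\ge t_1$, in which each pursuer uses only its label, the time, and its own state, with the following property. If $|m_{ij}(t_1)|\ge\mu$ for all pairs, then all pursuers reach the orbit in finite time and follow it clockwise, and $r_{ij}(t)\ge\min\{\mu/2,\,4r_d/n\}$ for all $t\ge t_1$.
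\end{lemma}
\begin{proof}
\emph{Dispersal.} Put $L=D+2$, so that $|z_i|\le L$ on $[0,2]$. Let $N=\lceil8\pi L/\mu\rceil$ and $\varepsilon=2\pi/(nN)$. Pursuer $P_i$ applies $a_i=1$ until $\chi_i\in\varepsilon(i+n\Z)$, and then flies straight. The turn lasts less than $n\varepsilon\le\mu/(4L)$, so it ends before $t=2$. By \eqref{eq:mdot}, $m_{ij}$ changes by at most $2Ln\varepsilon\le\mu/2$ during the turns and is constant afterwards. Hence $r_{ij}\ge\mu/2$ throughout this stage.

The headings now differ by at least $\varepsilon$ modulo $2\pi$, so $|e(\chi_i)-e(\chi_j)|\ge\varepsilon/2$. Also $|z_i(t)-te(\chi_i)|\le L+2$ for $t\ge2$. At the time $t_2=2(40r_d+2L+4)/\varepsilon$, the pursuers are therefore at least $40r_d$ from each other and from the target.

\emph{Turning back.} Assign to $P_i$ the moving slot $r_d\,e(2\pi i/n-t/r_d)$. At time $t_2$, its left turning circle and the orbit bound disjoint discs. So there is a common tangent that leaves the former counterclockwise and joins the latter clockwise. The pursuer turns left until it reaches this tangent, flies one full circle of radius $\varrho\in[1,1+r_d)$, and then follows the tangent and the orbit. The delay $2\pi\varrho$ ranges over a full orbital period, and we choose it so that $P_i$ joins the orbit in its slot. The two turns take less than $2\pi(2+r_d)<19r_d$. On $[t_2,t_2+19r_d]$ we have $r_{ij}\ge2r_d\ge4r_d/n$.

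\emph{Approach.} For $|z|\ge r_d$, let $\tau=(|z|^2-r_d^2)^{1/2}$ and
\[
\Phi(z)=\arg z+\tau/r_d-\arctan(\tau/r_d)\pmod{2\pi}.
\]
The radial and angular components of $\nabla\Phi$ are $\tau/(r_d|z|)$ and $1/|z|$, so $|\nabla\Phi|=1/r_d$. A pursuer that will join the orbit at $r_de(\gamma)$ after a time $\tau$ is at $r_de(\gamma)+\tau e(\gamma)^\perp$, where $\Phi=\gamma+\tau/r_d$. Thus $\Phi(z_i(t))=2\pi i/n-t/r_d$, both on the tangent and on the orbit.

For $t\ge t_2+19r_d$, join $z_i$ to $z_j$ by a segment, and replace any part inside the orbit by the shorter arc. This path has length at most $\pi r_{ij}/2$, and $\Phi$ changes along it by at least $2\pi/n$. Hence $r_{ij}\ge4r_d/n$.
\end{proof}

\begin{lemma}[Small corrections]\label{lem:box}
Let $0<h\le1$. In time $6h$, and ending with its original heading, a pursuer can increase $q_i$ by any amount in $[0,h^2/2]$ while decreasing $p_i$ by any amount in $[h^3/3,\,7h^3/12]$.
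\end{lemma}
\begin{proof}
Turning left and then right at full rate, each for a time $s\le h$, increases $q_i$ by $2(1-\cos s)$ and decreases $p_i$ by $2(s-\sin s)\le h^3/3$. Since $2(1-\cos h)\ge h^2/2$, some $s$ gives the required $q_i$. Turning left, right, and left for times $s',2s',s'$, with $s'\le h$, then preserves $q_i$ and decreases $p_i$ by $4(s'-\sin s')$. Since $4(h-\sin h)\ge\frac23\cdot\frac{19}{20}h^3>\frac7{12}h^3$, some $s'$ gives the required $p_i$. The remaining time is spent in straight flight.
\end{proof}

\subsection{Development of the Guidance Law}
In a time of order $h$, a pursuer can thus adjust $\chi_i$, $q_i$, and $p_i$ on the scales $h$, $h^2$, and $h^3$. The product of the first two scales equals the third, which is exactly what \eqref{eq:heis} needs in order to take values in a lattice.

\begin{theorem}[Blind enclosing]\label{thm:blind}
Let $n\ge2$, $0<d\le1\le D$, and $r_d\ge1$.
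\begin{enumerate}
\item[(a)] If $\chi_0<\pi$, there is a blind enclosing law with margin at least $2^{-15}\cos^2(\chi_0/2)\,d^3/n$.
\item[(b)] If $\chi_0=\pi$, there is a blind enclosing law with margin at least $2^{-24}d^4/n^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=d/16$. On $[0,h]$, each pursuer changes its heading by at most $h$. On $[h,7h]$, it applies Lemma~\ref{lem:box}. From $t_1=7h$ on, it applies Lemma~\ref{lem:finish}. Up to $t_1$, we have $r_{ij}\ge d-14h=d/8$ whatever the inputs are. It remains to specify the corrections.

(a) Pursuer $P_i$ rounds $u_i$ toward zero to a multiple of $h/2$. Since $|d\chi/du|\le2$, the heading changes by at most $h$, and it stays in $[-\chi_0,\chi_0]$. The pursuer then chooses $p_i$, and after that $q_i$, so that
\begin{equation}\label{eq:lattice}
u_i\in\frac h2\,\Z,\qquad A_i\in\frac{h^3}4\Big(\Z+\frac in\Big),\qquad B_i\in\frac{h^2}2\,\Z .
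\end{equation}
This is possible because Lemma~\ref{lem:box} offers closed intervals of lengths $h^3/4$ for $p_i$ and $h^2/2$ for $q_i$, and $1+u_i^2\ge1$. Now $(u_i-u_j)(B_i+B_j)\in(h^3/4)\Z$, so the bracket in \eqref{eq:heis} lies in $(h^3/4)(\Z+(i-j)/n)$. Since $i\not\equiv j\pmod n$,
\[
|m_{ij}(t_1)|\ge\mu:=\cos^2(\chi_0/2)\,\frac{h^3}{4n}.
\]

(b) Pursuer $P_i$ picks a point $\omega_i\in(1,0)+n\Z^2$ within $n/\sqrt2$ of $(2n/h)\,e(\chi_i(0)/2)$. Then $n/h\le|\omega_i|\le3n/h$, and the angle between the two vectors is at most $\arcsin(h/\sqrt8)\le h/2$. A heading change of at most $h$ therefore makes $\omega_i$ a positive multiple of $e(\chi_i/2)$.

The pairs $(p_i,q_i)$ offered by Lemma~\ref{lem:box} contain a closed disc of radius $h^3/8$. The corresponding vectors $\eta_i$ thus contain a disc of radius $|\omega_i|h^3/8\ge nh^2/8$, so the pursuer can arrange that $\eta_i\in(h^2/8)\big((i,0)+n\Z^2\big)$. The right side of \eqref{eq:symp} then lies in $(h^2/8)(i-j+n\Z)$, whence
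\[
|m_{ij}(t_1)|\ge\mu:=\frac{h^4}{72n^2}.
\]

In both cases $\mu/2\le\min\{d/8,\,4r_d/n\}$. The margin is therefore at least $\mu/2$, which gives the stated bounds.
\end{proof}

\begin{remark}
Labels can be dispensed with. Partition the plane into half-open squares of side $d/2$. At most $36D^2/d^2$ of them meet the launch disc, and each contains at most one pursuer. Taking the number of the starting square as the label gives an anonymous blind law for teams of unknown size. Its margins are those of Theorem~\ref{thm:blind} with $n=\lceil36D^2/d^2\rceil$.
\end{remark}

\begin{remark}
These laws are designed to establish what is achievable. Unlike the feedback law of \cite{ranjan}, they are open loop and use preassigned slots. The constants are not optimized, and the detour in Lemma~\ref{lem:finish} takes a time of order $nD(D+r_d)/\mu$.
\end{remark}

\section{Limits of Safety under Limited Information}
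\subsection{Analysis of Solo Trajectories}
The next lemma shows that, however the solo trajectories of a pursuer are chosen, they pass within $O(h^3)$ of most points of a small space-time cylinder. Two blind pursuers therefore cannot divide that cylinder between them with a larger clearance. The proof adapts the high--low frequency method of Guth, Solomon, and Wang \cite{gsw}, which Cohen, Pohoata, and Zakharov \cite{cpz} used to bound incidences from below. We do not use their theorems.

\begin{lemma}[Covering]\label{lem:cover}
For each $\beta\in(0,1]$ there are $\kappa\ge1$ and $h_0\in(0,1/2]$ with the following property. Let $0<h\le h_0$ and $\ell=h^{3/2}$. Let $I$ be a closed interval of length $\beta/2$, let $\mathcal B$ be the disc of radius $\beta h/10$ about the origin, and put $Q=\frac12\mathcal B\times[-\ell,\ell]$. For each $(x,\theta)\in\mathcal B\times I$, let $z_{x,\theta}$ be any solution of \eqref{eq:dyn} that starts at $x-he(\theta)$ with heading $\theta$. Then there is a measurable $Q'\subset Q$ with $|Q'|>|Q|/2$ such that every $(y,s)\in Q'$ satisfies
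\[
|z_{x,\theta}(h+s)-y|\le2\kappa h^3\quad\text{for some }(x,\theta)\in\mathcal B\times I .
\]
\end{lemma}
\begin{proof}
Constants implied by $\lesssim$ depend only on $\beta$. Let $\delta=\kappa h^3$, with $\kappa\ge1$ to be chosen, and take $h$ so small that $\delta\le\ell\le\beta h/40$.

\emph{Step 1: Reduction to straight lines.} Choose headings $\theta_1,\dots,\theta_M\in I$ spaced $h$ apart, with $M=\lfloor\beta/(2h)\rfloor+1$, and write $e_k=e(\theta_k)$. Let $x\mapsto[x]$ be a measurable map from $\mathcal B$ to a finite subset of $\mathcal B$ with $|[x]-x|\le h^3$. Only the finitely many trajectories $z_{[x],\theta_k}$ will be used, so no regularity of the family is needed. Let $\alpha_k(x)$ be the heading of $z_{[x],\theta_k}$ at time $h$, and define its tangent line
\[
y_k(x,s)=z_{[x],\theta_k}(h)+s\,e(\alpha_k(x)),\qquad s\in\R .
\]
Then $|\alpha_k(x)-\theta_k|\le h$, and
\begin{equation}\label{eq:tangent}
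|y_k(x,s)-z_{[x],\theta_k}(h+s)|\le h^3/2\qquad(|s|\le\ell).
\end{equation}
The heading changes by at most $t$ in time $t$. Hence $z_{[x],\theta_k}(h)-[x]$ has components of size at most $h^3/6$ along $e_k$ and $h^2/2$ along $e_k^\perp$. With $S=1+|s|/\ell$, the displacement $\Delta=y_k(x,s)-x-se_k$ therefore satisfies
\begin{equation}\label{eq:disp}
|\langle\Delta,e_k\rangle|\le2h^3S,\qquad|\langle\Delta,e_k^\perp\rangle|\le2h^2S\qquad(s\in\R).
\end{equation}

\emph{Step 2: An estimate for one heading.} For $\lambda\ge\delta$, let $\psi_{k,\lambda}$ be the uniform probability density on the centered rectangle with side $\delta$ along $e_k$ and side $\lambda$ along $e_k^\perp$. We compare the tangent lines with undisturbed flight through
\begin{equation}\label{eq:g}
g_{k,\lambda}(y,s)=\int_{\mathcal B}\psi_{k,\lambda}(y-y_k(x,s))\,dx-\int_{\mathcal B}\psi_{k,\lambda}(y-x-se_k)\,dx .
\end{equation}
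By \eqref{eq:disp}, the first integrand vanishes unless $x$ lies in a rectangle with sides $\delta+4h^3S$ and $\lambda+4h^2S$. The second integral is at most $1$. Hence
\[
\|g_{k,\lambda}(\cdot,s)\|_\infty\lesssim S^2(1+h^2/\lambda).
\]
Translating $\psi_{k,\lambda}$ by $\Delta$ changes it in $L^1$ by at most $\min\{2,\,4S/\kappa+4Sh^2/\lambda\}$. Hence
\[
\|g_{k,\lambda}(\cdot,s)\|_1\lesssim Sh^2\min\{1,\,1/\kappa+h^2/\lambda\}.
\]
Multiplying the two bounds gives $\|g_{k,\lambda}(\cdot,s)\|_2^2\lesssim S^3h^2(1/\kappa+h^2/\lambda)$.

Write $g_k=g_{k,\delta}$ and $\xi_k=|\langle\xi,e_k^\perp\rangle|$, and take Fourier transforms in $y$. The function $g_{k,\lambda}(\cdot,s)$ is the convolution of $\psi_{k,\lambda}$ with a signed measure that does not depend on $\lambda$. Moreover, $\hat\psi_{k,\lambda}$ depends on $\lambda$ only through the factor $\sin(\lambda\xi_k/2)/(\lambda\xi_k/2)$, which has modulus at most $1$ and is at least $1/2$ when $\xi_k\le1/\lambda$. So $|\hat g_k|\le2|\hat g_{k,\lambda}|$ on that strip, and Plancherel's theorem yields
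\begin{equation}\label{eq:strip}
\int_{\xi_k\le1/\lambda}|\hat g_k|^2d\xi\lesssim S^3h^2\Big(\frac1\kappa+\frac{h^2}\lambda\Big),\qquad
\int_{\R^2}|\hat g_k|^2d\xi\lesssim S^3h^2\Big(\frac1\kappa+\frac{h^2}\delta\Big).
\end{equation}
Define the weight
\[
V_k(\xi)=h+\min\{1,\,1/(\ell\xi_k)\},
\]
and let $J\ge0$ be the largest integer with $2^{-J}\ell\ge\delta$. Then $J+1\lesssim\log(1/h)$, $2^{-J}\le2\delta/\ell$, and
\[
V_k(\xi)\le h+2^{-J}+\sum_{j=0}^J2^{1-j}\,\mathbf 1\{\xi_k\le2^j/\ell\}.
\]
Apply \eqref{eq:strip} to each term, with $\lambda=2^{-j}\ell$ in the sum. Since $h^3/\delta=1/\kappa$ and $h^2/\ell=h^{1/2}$, we obtain
\begin{equation}\label{eq:weighted}
\int_{\R^2}V_k(\xi)\,|\hat g_k(\xi,s)|^2d\xi\lesssim S^3h^2E,\qquad E:=\frac1\kappa+h^{1/2}\log\frac1h .
\end{equation}

\emph{Step 3: Different headings are almost orthogonal.} Fix a real Schwartz function $\phi$ with $\phi\ge1$ on $[-1,1]$ whose Fourier transform is supported in $[-1,1]$. Put $G_k(y,s)=\phi(s/\ell)g_k(y,s)$, and let $\widetilde G_k(\xi,\tau)$ be its Fourier transform in $(y,s)$. By \eqref{eq:g}, $G_k$ is a superposition of functions $\phi(s/\ell)\psi_{k,\delta}(y-y_0-se(\alpha))$ with $|\alpha-\theta_k|\le h$. Consequently, $\widetilde G_k(\xi,\tau)\ne0$ implies
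\begin{equation}\label{eq:support}
|\tau+\langle\xi,e(\alpha)\rangle|\le1/\ell\quad\text{for some }\alpha\text{ with }|\alpha-\theta_k|\le h .
\end{equation}
We claim that if $\xi\ne0$ and $\widetilde G_k(\xi,\tau)\neq0$, then
\begin{equation}\label{eq:overlap}
\#\{k':\widetilde G_{k'}(\xi,\tau)\ne0\}\lesssim MV_k(\xi).
\end{equation}
Let $b(\alpha)\in[0,\pi]$ be the angle between $\xi$ and $e(\alpha)$, a $1$-Lipschitz function of $\alpha$. Take $k'$ in the set above, with $\alpha$ and $\alpha'$ as in \eqref{eq:support} for $k$ and $k'$. Put $\vartheta=|b(\theta_k)-b(\theta_{k'})|$ and $\bar b=(b(\theta_k)+b(\theta_{k'}))/2$, and suppose that $\vartheta\ge8h$. Then $\sin\bar b\ge\sin(\vartheta/2)\ge\vartheta/\pi\ge2h$. Concavity also gives $\sin\bar b\ge\frac12\sin b(\theta_k)$. It follows that
\[
\sin\frac{b(\alpha)+b(\alpha')}2\ge\sin\bar b-h\ge\frac{\sin b(\theta_k)}4,\qquad
\sin\frac{|b(\alpha)-b(\alpha')|}2\ge\frac{\vartheta-2h}\pi\ge\frac{3\vartheta}{4\pi}.
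\]
Since $|\xi|\sin b(\theta_k)=\xi_k$, we get
\[
2/\ell\ge|\xi|\,|\cos b(\alpha)-\cos b(\alpha')|\ge\vartheta\,\xi_k/9 .
\]
In all cases, then, $\vartheta\le\max\{8h,\,18/(\ell\xi_k)\}$. This confines $\theta_{k'}$ to two arcs, each at most twice that long, which contain $\lesssim1+1/(h\ell\xi_k)$ of the chosen headings. The count is also at most $M$, and $M$ is of order $1/h$. This proves \eqref{eq:overlap}.

Let $G=M^{-1}\sum_kG_k$. By the Cauchy--Schwarz inequality and \eqref{eq:overlap}, $|\widetilde G|^2\lesssim M^{-1}\sum_kV_k|\widetilde G_k|^2$. The weights do not depend on $\tau$, so Plancherel's theorem and \eqref{eq:weighted} give
\begin{equation}\label{eq:L2}
\|G\|_{L^2(\R^3)}^2\lesssim h^2E\int_\R\phi(s/\ell)^2(1+|s|/\ell)^3ds\lesssim h^2\ell E\lesssim E\,|Q| .
\end{equation}

\emph{Step 4: Conclusion.} Let $Q'$ consist of the points $(y,s)\in Q$ with $|y-y_k(x,s)|\le\delta$ for some $k$ and $x$. On $Q\setminus Q'$, with $\lambda=\delta$, the first integral in \eqref{eq:g} vanishes for every $k$. The second equals $1$, because $\ell+\delta\le\beta h/20$. Thus $|G|\ge1$ on $Q\setminus Q'$, and \eqref{eq:L2} gives $|Q\setminus Q'|\lesssim E|Q|$. Choosing $\kappa$ large and then $h_0$ small makes $|Q\setminus Q'|<|Q|/2$. By \eqref{eq:tangent}, the points of $Q'$ have the required property.
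\end{proof}

\subsection{Upper Bound on the Margin}
\begin{theorem}[Limit of blind and short-range laws]\label{thm:converse}
For each $\chi_0\in(0,\pi]$ there is a constant $C$, depending only on $\chi_0$, such that for all $n\ge2$ and $0<d\le1\le D$, every law of range $r_s$ has margin at most
\[
C\min\{d^2,\ d^3+r_s^2\}.
\]
In particular, every blind law has margin at most $Cd^3$. The law need not enclose the target.
\end{theorem}
\begin{proof}
Let $\beta=\min\{\chi_0,1\}$. Launch $P_1$ from $(0,-d/2)$ with heading $\beta$, and $P_2$ from $(0,d/2)$ with heading $-\beta$. In straight flight they would meet at $t=d/(2\sin\beta)$. Under any inputs, $r_{12}\le t^2=d^2/(4\sin^2\beta)$ at that time. This proves the first bound. It also proves the second unless $d$ is small in terms of $\beta$, so we may assume that $h:=2d/\beta\le\min\{h_0,\beta/8\}$.

Apply Lemma~\ref{lem:cover} to the solo trajectories of $P_1$ with $I=[\beta/2,\beta]$, and to those of $P_2$ with $I=[-\beta,-\beta/2]$. All starting points lie within $2h\le D$ of the origin. Those of $P_1$ have second coordinate at most $\beta h/10-h\sin(\beta/2)\le-d/2$, and those of $P_2$ have second coordinate at least $d/2$. Every pairing of the two is therefore a launch. The two sets $Q'$ each fill more than half of $Q$, so they intersect. Hence there is a launch whose two solo trajectories are within $4\kappa h^3$ of each other at some time $t^*\le2h$.

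Consider this launch, and let $t_0$ be the first time at which $r_{12}\le r_s$. If there is no such time before $t^*$, then $r_{12}(t^*)\le4\kappa h^3$ and we are done. Otherwise, note that on $[0,2h]$ the solo headings lie in $[\beta/4,5\beta/4]$ and $[-5\beta/4,-\beta/4]$. The difference of the second coordinates of the solo trajectories thus increases at a rate of at least $2\sin(\beta/4)\ge\beta/3$, so
\[
t^*-t_0\le3(r_s+4\kappa h^3)/\beta .
\]
Each pursuer is on its solo trajectory at $t_0$, and so is within $(t^*-t_0)^2$ of it at $t^*$. Therefore $r_{12}(t^*)\le4\kappa h^3+2(t^*-t_0)^2\le C(d^3+r_s^2)$.
\end{proof}

\subsection{The Value of One Neighbor}
Let $\mu=d^2/(1000\sqrt n)$, and say that the \emph{alarm} of $P_i$ is on when $\min_{j\ne i}|m_{ij}|<\mu$. The minimizing neighbor plays the role of the nearest colliding pursuer of \cite{ranjan}. Here it is selected from the whole team, and the controller receives only the alarm bit. The following rule is a variant of the all-turn-left maneuver of \cite{lalish}.

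\begin{theorem}[One-bit enclosing]\label{thm:bit}
Let $n\ge2$, $0<d\le1\le D$, and $r_d\ge1$, with arbitrary headings. Let each pursuer apply $a_i=1$ until its alarm is first off, and then fly straight and ignore the alarm. From $t_1=d/10$ on, let it apply Lemma~\ref{lem:finish}. This law encloses the target with margin at least $\min\{d^2/(2000\sqrt n),\,4r_d/n\}$.
\end{theorem}
\begin{proof}
The condition that the alarm is off is closed, and each pursuer switches at most once before $t_1$, so the motion is well defined. On $[0,t_1]$ we have $r_{ij}(t)\ge r_{ij}(0)/2\ge d/2$. The angle between $z_i-z_j$ and $e(\bar\chi)^\perp$ changes at a rate of at most $4/d+1\le5/d$, and hence by at most $1/2$ in total.

Suppose that $|m_{ij}|<\mu$ at some instant of $[0,t_1]$. This angle is then within $\pi/6$ of $0$ or $\pi$, so it is within $\pi/3$ of that value throughout $[0,t_1]$. Thus $w_{ij}$ keeps its sign and $|w_{ij}|\ge r_{ij}(0)/4$. By \eqref{eq:mdot}, $m_{ij}$ is monotone, with $|\dot m_{ij}|\ge r_{ij}(0)/8$ while $P_i$ turns. So $P_j$ can keep $P_i$ turning for a time of at most $16\mu/r_{ij}(0)$.

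If the $k$th closest pursuer to $P_i$ is initially at distance $r$, then $k+1$ disjoint open discs of radius $d/2$ fit in a disc of radius $3r/2$. Hence $r\ge d\sqrt k/3$, and $\sum_{j\ne i}1/r_{ij}(0)\le6\sqrt n/d$. Every pursuer therefore stops turning by the time $96\mu\sqrt n/d<t_1$. When the later member of a pair stops, $|m_{ij}|\ge\mu$, and $m_{ij}$ is constant from then until $t_1$. Lemma~\ref{lem:finish} completes the proof.
\end{proof}

\begin{remark}
Fix $n\ge2$ and $\chi_0\in(0,\pi)$, and restore physical units. By Theorems~\ref{thm:blind}--\ref{thm:bit}, the best margin of an enclosing law has the following order, uniformly in $d\le\rho\le\min\{D,r_d\}$.
\begin{center}
\begin{tabular}{lc}
\hline
Information about other pursuers & Best margin\\
\hline
None & $\Theta(d^3/\rho^2)$\\
Anything within range $r_s\le d^{3/2}/\rho^{1/2}$ & $\Theta(d^3/\rho^2)$\\
One alarm bit covering the team & $\Theta(d^2/\rho)$\\
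Full information & $\Theta(d^2/\rho)$\\
\hline
\end{tabular}
\end{center}
Equivalently, a small clearance $\delta$ calls for an initial spacing of order $(\delta\rho^2)^{1/3}$ without neighbor information, and of order $(\delta\rho)^{1/2}$ with it.
\end{remark}

\subsection{Necessity of the Shared References}
A blind law that does not use the reference direction commutes with rotations about the target. A blind law given by static state feedback is time invariant: a pursuer launched from a state on one of its solo trajectories follows the rest of that trajectory.

\begin{theorem}\label{thm:needed}
Let $\chi_0=\pi$ and $d\le1/72$. A blind law has margin zero if it commutes with rotations about the target, or if it is time invariant.
\end{theorem}
\begin{proof}
In the first case, launch $P_1$ from $(d,0)$ with heading $0$, and $P_2$ from $(2d,0)$ with heading $\pi$. Then $|z_1(d)|\ge2d-d^2/2\ge d+d^2/2\ge|z_2(d)|$, so the two ranges are equal at some time. Rotating the initial state of $P_2$ about the target makes the two positions coincide at that time, and leaves $r_{12}(0)\ge d$.

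In the second case, launch $P_1$ from $(-4d,0)$ with heading $0$, and $P_2$ from $(0,-2d)$ with heading $\pi/2$. On $[0,6d]$, both stay within $18d^2\le d/4$ of straight flight. One path crosses the square $[-d,d]^2$ from left to right and the other from bottom to top. Hence $z_1(s_1)=z_2(s_2)$ for some $s_1,s_2$ with $|s_1-4d|\le d/2$ and $|s_2-2d|\le d/2$. Now launch $P_1$ instead from its state at time $s_1-s_2>0$, which is at least $7d/4$ from $(0,-2d)$. The pursuers collide at time $s_2$.
\end{proof}

\section{Illustrative Example}
We work through Theorem~\ref{thm:blind}(a) for a head-on pair, with $n=2$, $d=1$, and $\chi_0=\pi/2$. Here $h=1/16$ and $\mu=h^3/16$. Let $P_1$ start at $(0,-1/2)$ with heading $\pi/2$, and $P_2$ at $(0,1/2)$ with heading $-\pi/2$. Both have $(p,q)=(-1/2,0)$, and $u=\pm1$ needs no rounding. The independent choices
\[
(p_1,q_1)=\Big({-\frac12}-\frac{7h^3}{16},\ \frac{7h^3}{16}\Big),\qquad
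(p_2,q_2)=\Big({-\frac12}-\frac{h^3}2,\ \frac{h^2}2-\frac{h^3}2\Big)
\]
are allowed by Lemma~\ref{lem:box} and satisfy \eqref{eq:lattice}. They give $|m_{12}|=q_1+q_2=127\mu$. From any other starting points with these headings, $m_{12}$ would again be an odd multiple of $\mu$. The pursuers miss each other although neither knows on which side the other will pass.

\section{Conclusions}
We showed that constant-speed pursuers with exact self-localization, a common clock and reference direction, and known launch bounds can enclose a target safely without observing one another. For a fixed team size and initial headings in a proper arc, the best blind margin is of order $d^3/\rho^2$. One alarm bit raises it to order $d^2/\rho$, and further information does not improve that order. For unrestricted headings, our bounds on the blind margin, of orders $d^4/\rho^3$ and $d^3/\rho^2$, do not match, because the lattice \eqref{eq:lattice} degenerates at one heading. Closing this gap, finding the optimal dependence on $n$, and accounting for disturbances and clock errors are left for future work.

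\end{document}
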